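# GLOBAL STABILIZATION OF NONLINEAR SYSTEMS BY CONTINUATION ALONG BRANCHES OF EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call an equilibrium of a smooth control-affine system globally stabilizable if a smooth static feedback makes it globally asymptotically and locally exponentially stable. For single-input systems of dimension $n\neq3$, we prove that this property passes from one equilibrium to every other equilibrium of the same branch, provided that along the branch the linearization is controllable and the input is unsaturated. For $n=3$ the statement is false. A multi-input version holds under a rank condition. In every dimension, stabilizability of the linearizations suffices if the given closed loop never carries a point of the branch to a point farther along it. For reaction networks in a stirred tank we obtain sufficient conditions for global stabilization by bounded feedback of the dilution rate. Apart from positivity and dissipativity, they involve only the branch of steady states issuing from the feed composition and the linearizations along it.

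## 1. Introduction

The Artstein–Sontag theorem [3,20] reduces global stabilization to finding a Control Lyapunov Function (CLF). Karafyllis and Jiang [9] replaced the single function by a vector of simpler, pairwise compatible functions. Their main application was a reaction network in a stirred tank, controlled by the dilution rate. There one must find gain functions that satisfy several implications over a full-dimensional region of the state space [9, Theorem 5.2]. For particular chemostat models with two or three states, global stabilizers have been constructed by hand [10,11].

In practice different information is available. There is often one easy operating point: a reactor that is flushed fast enough is globally stable. There is also a steady-state diagram joining that point to the desired one, together with the linearizations along it. This paper asks whether such information already guarantees a smooth static global stabilizer for the desired point.

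The existing ways of moving along a branch do not answer this question. Gain scheduling [19] and quasi-static deformation [7] use a slowly varying reference, while Lyapunov-based scheduling [12,14] switches between local controllers. Neither yields a smooth static global law. The difference matters, because a local and a global controller cannot always be united by continuous static feedback [18], and merging two CLFs requires compatibility conditions [2,8]. The contraction methods of [1,13] give global results but need a differential inequality on the whole state space. In the opposite direction, Nikitin [17] derived necessary conditions from the topology of the equilibrium set. We know of no earlier general theorem that transfers static global stabilizability along a branch.

Our results concern arcs of equilibria with unsaturated input. With several inputs the arc must also satisfy a rank condition.

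i) Suppose that one end of the arc has a global stabilizer, that the linearizations are stabilizable, and that no closed-loop trajectory leads from a point of the arc to a later one. Then every point of the arc has a global stabilizer, which differs from the given one only in a thin tube (Theorem 3.1).

ii) If the linearizations are controllable and $n\ne3$, the condition on trajectories can always be arranged (Theorem 4.1). Global stabilizability then holds at all points of a branch or at none (Corollary 4.2).

iii) In dimension three this fails (Theorem 4.3).

iv) In a stirred tank the easy operating point is supplied by flushing. This gives conditions for global stabilization that are checked along one curve (Theorem 5.1).

The proof lowers a global Lyapunov function along the arc, much as critical values are rearranged in Morse theory [15]. This is possible because the position along the arc and a squared distance from it are compatible, in the spirit of [8,9]. The use of general position in dimension at least four has a precedent in Coron's work on time-varying feedback [6]. The counterexample uses a shooting argument of Ważewski type [21].

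Section 2 sets up the problem and Section 3 proves the continuation theorem. Section 4 treats the role of the dimension and Section 5 treats reaction networks. Two lemmas are proved in the Appendix.

**Notation and Terminology.**

* Smooth means $C^\infty$. Gradients $\nabla V$ are row vectors, $L_FV=\nabla V\,F$, and $\partial F$ is the Jacobian matrix of $F$.
* A prime denotes a derivative and $^\top$ a transpose.
* A Lyapunov matrix for $A$ is a symmetric matrix $P>0$ with $PA+A^\top P<0$.
* $V$ is radially unbounded if $V(x)\to+\infty$ as $|x|\to\infty$.

## 2. Background on Arcs of Equilibria

Consider the system

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in U\subseteq\mathbb R^m, \tag{2.1}$$

where $f,g$ are smooth and $U$ is convex.

**Definition 2.1:** *A global stabilizer of $x^*$ is a smooth map $k:\mathbb R^n\to U$ such that $x^*$ is a globally asymptotically stable equilibrium of $f+gk$ with Hurwitz Jacobian. If one exists, $x^*$ is globally stabilizable. A CLF for $x^*$ is a smooth radially unbounded function $V$ such that for each $x\ne x^*$ some $u\in U$ gives $\nabla V(x)(f(x)+g(x)u)<0$.*

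A CLF necessarily has its strict global minimum at $x^*$. We do not require $V(x^*)=0$.

**Definition 2.2:** *An arc of equilibria is a smooth map $(\gamma,\bar u):I\to\mathbb R^n\times\operatorname{int}U$, defined on an open interval $I\supset[0,1]$, such that $\gamma$ is injective, $\gamma'\neq0$ and $f(\gamma)+g(\gamma)\bar u=0$.*

We write $\Gamma=\gamma([0,1])$ and denote by $(A(s),B(s))$ the linearization of (2.1) at $(\gamma(s),\bar u(s))$. The following hypotheses will be used.

**(H1)** The pair $(A(s),B(s))$ is stabilizable for every $s\in[0,1]$.

**(H2)** Either $m=1$, or the matrix $[\gamma'(s),B(s)]$ has rank $m+1$ for every $s\in[0,1]$.

**(H3)** The point $\gamma(0)$ has a global stabilizer $k_0$. We put $F=f+gk_0$.

**(H4)** $F$ has no *forward return*: no trajectory goes from $\gamma(s_1)$ to $\gamma(s_2)$ with $0\le s_1<s_2\le1$.

For the rest of this section assume (H1)–(H3), and shrink $I$ so that (H1), (H2) hold on $I$. All estimates are uniform on compact subintervals of $I$.

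Differentiation along the arc gives $A\gamma'+B\bar u'=0$. Hence $B(s)$ is injective: for $m=1$, $B(s)=0$ would produce an uncontrollable zero eigenvalue. It follows that $k_0(\gamma(0))=\bar u(0)$. Moreover,

$$F(\gamma(s))=B(s)\big(k_0(\gamma(s))-\bar u(s)\big)\neq0\quad\text{for }s\neq0. \tag{2.2}$$

Choose a smooth family of symmetric matrices $P(s)>0$ such that $P(0)$ is a Lyapunov matrix for $\partial F(\gamma(0))$ and

$$z\ne0,\ \ z^\top PB=0\ \Longrightarrow\ z^\top PAz<0,\qquad\qquad \gamma'^\top P\gamma'=1. \tag{2.3}$$

Such a family exists. A Lyapunov matrix for any Hurwitz matrix $A+BK$ satisfies the implication, which is open in $s$ and convex in $P^{-1}$. We patch the inverses by a partition of unity and then rescale.

Every $x$ near the arc has a unique representation $x=\gamma(s)+y$ with $y$ small and $\gamma'(s)^\top P(s)y=0$. Regard $s$ and $y$ as smooth functions of $x$, and set

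$$N=y^\top P(s)y,\qquad h(x)=f(x)+g(x)\bar u(s),\qquad \hat A=A+B\bar u'\gamma'^\top P.$$

Differentiating the defining relations gives

$$\nabla s=\gamma'^\top P+O(|y|),\quad \nabla N=2y^\top P+O(|y|^2),\quad h=\hat Ay+O(|y|^2),\quad \hat A\gamma'=0. \tag{2.4}$$

The implication in (2.3) remains true with $\hat A$ in place of $A$. Taking $z=\gamma'$ shows that

$$\gamma'^\top PB\ne0. \tag{2.5}$$

Since $h=O(|y|)$ and $U$ contains a ball of fixed radius about each $\bar u(s)$, we also have the following fact.

**(O)** For every $c>0$ there is a tube around the arc in which $|p\,g(x)|\ge c|p|>0$ implies $p\,(f(x)+g(x)u)<0$ for some $u\in U$.

Finally, we recall a converse Lyapunov theorem.

**Theorem 2.3 ([5], Theorem 1.2 and Section 2):** *Let $\mathcal F$ be an upper semicontinuous set-valued map on $\mathbb R^n$ with nonempty compact convex values. Suppose that $x^*$ is Lyapunov stable for $\dot x\in\mathcal F(x)$, and that all solutions exist for $t\geq0$ and converge to $x^*$. Then there is a smooth radially unbounded $V_0$ with $V_0(x^*)=0$ such that $V_0(x)>0$ and $\nabla V_0(x)v<0$ for all $x\ne x^*$ and $v\in\mathcal F(x)$.*

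## 3. Continuation of Global Stabilizers

**Theorem 3.1:** *Consider an arc of equilibria of (2.1) under hypotheses (H1)–(H4), and let $O$ be an open neighborhood of $\Gamma$. There is a smooth map $k:\mathbb R^n\times[0,1]\to U$ such that $k(\cdot,r)$ is a global stabilizer of $\gamma(r)$ for every $r\in[0,1]$, and $k(x,r)=k_0(x)$ for $x\notin O$.*

The input set is not enlarged. The arc may contain folds and open-loop unstable equilibria.

The proof rests on three lemmas. The first is the compatibility of $s$ and $N$.

**Lemma 3.2:** *Assume (H1)–(H3). In a sufficiently thin tube around the arc the following holds. If $\mu\in\mathbb R$, $\lambda>0$ and $(\mu,y)\ne(0,0)$, then some $u\in U$ satisfies*

$$(\mu\nabla s+\lambda\nabla N)(f(x)+g(x)u)<0 .$$

**Proof:** Put $p=\mu\nabla s+\lambda\nabla N$ and $z=\mu\gamma'+2\lambda y\ne0$. All constants below are independent of $\mu$ and $\lambda$. The two terms of $z$ are $P$-orthogonal, so $|z|\ge c(|\mu|+\lambda|y|)$. Thus (2.4) gives

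$$p=z^\top P+O(|y||z|),\qquad \hat Az=2\lambda\hat Ay .$$

By (2.3) and compactness there is $c_0>0$ such that every $z\neq0$ satisfies $|z^\top PB|\ge c_0|z|$ or $z^\top P\hat Az\le-c_0|z|^2$. In the first case (O) applies. In the second case $y\ne0$, and

$$z^\top P\hat Ay\le-\frac{c_0|z|^2}{2\lambda}\le-c_1|z||y| .$$

Then $ph\le-c_1|z||y|+O(|z||y|^2)<0$ for small $y$, so $u=\bar u(s)$ works. ◁

The second lemma turns (H4) into monotonicity of a Lyapunov function along the arc. The third puts that function into a normal form. Both are proved in the Appendix.

**Lemma 3.3:** *Assume (H1)–(H3). Let $Q$ be smooth near $\gamma(0)$, with $Q(\gamma(0)+z)=z^\top P_0z+O(|z|^3)$ for a Lyapunov matrix $P_0$ of $\partial F(\gamma(0))$. There is a smooth radially unbounded $V\geq0$, equal to $Q$ near $\gamma(0)$, such that $L_FV<0$ off $\gamma(0)$. If (H4) holds, $V$ can be chosen with $(V\circ\gamma)'>0$ on $(0,1]$.*

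**Lemma 3.4:** *Under the hypotheses of Theorem 3.1 there are constants $a,\varepsilon>0$ and a CLF $V$ for $\gamma(0)$ with the following properties. The tube $T=\{-a\le s\le1+a,\ N\le\varepsilon\}$ lies in $O$, and*

$$V=\phi(s)+N\ \text{ on }T,\qquad\text{where }s\phi'(s)>0\text{ for }s\ne0. \tag{3.1}$$

*Moreover, $L_FV<0$ outside a compact subset of $O$.*

**Proof of Theorem 3.1:** Take $V$ from Lemma 3.4, and decrease $\varepsilon$ so that Lemma 3.2 holds on $T$. Choose smooth functions $\chi,\rho$ with values in $[0,1]$ as follows:

* $\chi$ is non-increasing, equals $1$ near $0$, and vanishes on $[\varepsilon/2,\infty)$;
* $\rho$ equals $1$ near $[0,1]$, has compact support in $(-a,1+a)$, is non-decreasing for $s<0$, and is non-increasing for $s>1$.

Fix $L$ so large that $\psi_r(s):=\phi(s)+L-(s-r)^2$ is positive for $s\in[-a,1+a]$ and $r\in[0,1]$. Define

$$W_r=V-\chi(N)\rho(s)\psi_r(s)\ \text{ on }T,\qquad W_r=V\ \text{ elsewhere}. \tag{3.2}$$

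*$W_r$ is a CLF for $\gamma(r)$.* On $T$ we have $\nabla W_r=\mu\nabla s+\lambda\nabla N$ with $\lambda=1-\chi'\rho\psi_r\ge1$. Where $y=0$,

$$\mu=(1-\rho)\phi'+2\rho\,(s-r)-\rho'\psi_r .$$

This is negative for $s<0$, positive for $s>1$, and equal to $2(s-r)$ on $[0,1]$. Hence $(\mu,y)=(0,0)$ only at $\gamma(r)$, and Lemma 3.2 gives the CLF inequality on the rest of $T$. Outside $T$ the inequality is inherited from $V$.

*The local law.* For small $z=x-\gamma(r)$ we have $W_r+L=(s-r)^2+N=z^\top P(r)z+O(|z|^3)$. Under the feedback

$$u=\bar u(s)-\kappa\, g(x)^\top\nabla W_r(x)^\top \tag{3.3}$$

we get $\dot W_r=2z^\top P\hat Az-4\kappa|B^\top Pz|^2+O(|z|^3)$, with the matrices evaluated at $r$. By (2.3) and compactness there are $\kappa,c,\delta>0$, independent of $r$, such that (3.3) takes values in $U$ and $\dot W_r\le-c|z|^2$ for $|z|<\delta$. We take $\delta$ so small that these balls lie in $T$.

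*Patching.* Let $C\subset O$ be a compact set containing $T$, outside which $L_FV<0$. Use (3.3) on $\{|x-\gamma(r)|<\delta\}$ and use $k_0$ on $\{x\notin C\}$. Every remaining point $(x,r)$ has a neighborhood in $O\times[0,1]$, disjoint from $\{|x-\gamma(r)|\le\delta/2\}$, on which some constant control gives $\dot W_r<0$.

Combine these controls by a smooth partition of unity. Since $U$ is convex and (2.1) is affine in $u$, the result $k$ takes values in $U$ and gives $\dot W_r<0$ for $x\neq\gamma(r)$. It equals (3.3) near $\gamma(r)$ and equals $k_0$ outside $O$. Lyapunov's theorem completes the proof. ◁

## 4. The Role of the Dimension

We now remove (H4). To cover systems with conservation laws, we ask for controllability only within an invariant submanifold.

**(H5)** The arc lies in a $d$-dimensional submanifold $M$ without boundary, closed in $\mathbb R^n$, to which $f$ and the columns of $g$ are tangent. For each $s\in[0,1]$ the columns of $A(s)^jB(s)$, $j\ge0$, span $T_{\gamma(s)}M$.

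For $M=\mathbb R^n$ this is controllability of the linearizations, and it implies (H1).

**Theorem 4.1:** *Consider an arc of equilibria of (2.1) under hypotheses (H1)–(H3) and (H5), with $d\ne3$. Then $\gamma(0)$ has a global stabilizer without forward returns. Consequently every $\gamma(r)$, $r\in[0,1]$, has a global stabilizer depending smoothly on $r$.*

Let $E$ be the set of equilibria $(x,u)$ of (2.1) with $u\in\operatorname{int}U$. Let $E_c\subseteq E$ consist of those whose linearization $(A,B)$ is controllable and, if $m\ge2$, also satisfies $\operatorname{rank}B=m$ and $\operatorname{rank}[B,AB]\ge m+2$.

**Corollary 4.2:** *Let $n\ne3$. On each connected component of $E_c$, either every equilibrium is globally stabilizable or none is.*

**Proof of Theorem 4.1:** The manifold $M$ is the basin of a hyperbolic sink of $F|_M$, so it is diffeomorphic to $\mathbb R^d$. If $d=1$, trajectories in $M$ move monotonically toward $\gamma(0)$, and (H4) holds.

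If $d\ge2$, then $F(\gamma(s))$ is not tangent to the arc for $0<s\le1$. For $m\ge2$ this follows from (H2) and (2.2). For $m=1$, tangency would give $\hat AB=0$, which contradicts (H5).

*The case $d=2$.* Suppose that a forward return exists. It meets the transversal $\gamma((0,1])$ finitely often, so it has two consecutive intersections $\gamma(s_1),\gamma(s_2)$ with $s_1<s_2$. The trajectory between them and $\gamma([s_1,s_2])$ form a Jordan curve. Name its sides $M_-$ and $M_+$ so that the flow crosses $\gamma((s_1,s_2))$ into $M_+$. The closure of $M_+$ is forward invariant.

In a flow box at $\gamma(s_1)$, the side $M_+$ is the quadrant between the outgoing trajectory and $\gamma([s_1,s_2])$. Hence $\gamma(s)\in M_-$ for $s$ slightly less than $s_1$. Since $\gamma([0,s_1))$ does not meet the Jordan curve, $\gamma(0)\in M_-$. This contradicts global attractivity.

*The case $d\ge4$.* Take $V$ from the first part of Lemma 3.3. Choose $s_0>0$ so small that $V(\gamma(s_1))<V(\gamma(s_2))$ whenever $0\le s_1\le s_0$ and $s_1<s_2\le1$. We modify $k_0$ twice, on compact sets that avoid $\gamma(0)$, and keep $V$ strictly decreasing. The modified laws are therefore global stabilizers of $\gamma(0)$, and they have no forward return with $s_1\le s_0$.

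*Step 1: slowing down near the arc.* For $0<\lambda<1$ put $F_\lambda=h+\lambda(F-h)$, and let $g_i$ be the columns of $g$. At $\gamma(s)$ the Lie brackets $\operatorname{ad}^j_{F_\lambda}g_i$ tend to $(-\hat A)^jg_i$ as $\lambda\to0$. By (H5), we can fix $\lambda$ so that the brackets with $j<d$ span $T_{\gamma(s)}M$ for all $s\in[s_0,1]$.

Let $\eta$ be a smooth cutoff with values in $[0,1]$ that equals $1$ near $\gamma([s_0,1])$ and is supported in a thin tube where $s>s_0/2$. Set

$$k_1=k_0+\eta(1-\lambda)(\bar u(s)-k_0).$$

On the support of $\eta$ we have $\dot V\le\lambda L_FV+|L_hV|$, which is negative if the tube is thin. On a neighborhood $\Omega$ of $\gamma([s_0,1])$ the new closed loop is $F_\lambda$, and $k_1\in\operatorname{int}U$.

*Step 2: general position.* Let $\Phi_t$ be the flow of $f+gk_1$. For some $t_0>0$ the map $(s,t)\mapsto\Phi_t(\gamma(s))$ embeds $[s_0,1]\times[0,t_0]$. After some time $t_1$, all trajectories from $\Gamma$ lie in $\{V<V(\gamma(s_0))\}$. Both facts persist under small perturbations, so only return times in $[t_0,t_1]$ matter.

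Fix $x=\gamma(s)$ with $s\in[s_0,1]$, and fix $t\in[t_0,t_1]$. Perturbing $k_1$ in a direction $\psi$ with compact support in $\Omega$ changes $\Phi_t(x)$, to first order, by

$$\partial\Phi_t(x)\int_0^t\partial\Phi_\theta(x)^{-1}g(\Phi_\theta(x))\,\psi(\Phi_\theta(x))\,d\theta . \tag{4.1}$$

The derivatives of $\partial\Phi_\theta(x)^{-1}g_i(\Phi_\theta(x))$ at $\theta=0$ are the brackets of Step 1. The trajectory is injective, so $\theta\mapsto\psi(\Phi_\theta(x))$ can be any smooth function on $[0,t]$ supported in a short interval $(0,\theta_0)$. Therefore the vectors (4.1) fill $T_{\Phi_t(x)}M$.

By compactness, finitely many directions $\psi_1,\dots,\psi_J$ suffice for all $(s,t)$. Let $\Phi^\alpha_t$ be the flow under $k_1+\sum_l\alpha_l\psi_l$. For small $\alpha$ this feedback takes values in $U$ and decreases $V$, and $\alpha\mapsto\Phi_t^\alpha(\gamma(s))$ is a submersion into $M$. The relevant solutions $(s_1,s_2,t,\alpha)$ of

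$$\Phi^\alpha_t(\gamma(s_1))=\gamma(s_2)$$

thus lie in a manifold of dimension $J+3-d<J$. Its projection to the $\alpha$-space has measure zero. Almost every small $\alpha$ therefore gives (H4), and Theorem 3.1 applies. ◁

**Proof of Corollary 4.2:** The set $E_c$ is an $m$-manifold. Since $B$ is injective on it, $(x,u)\mapsto x$ is an injective immersion. Any two points of a component are therefore joined by an arc of equilibria satisfying (H1) and (H5) with $M=\mathbb R^n$.

It remains to arrange (H2) when $m\ge2$. The tangent vectors of $E_c$ whose $x$-part lies in $\operatorname{im}B$ form the kernel of a smooth bundle map. This kernel has dimension $2m-\operatorname{rank}[B,AB]\le m-2$, so locally it lies in a subbundle of codimension two. Choose an embedded path whose end velocities avoid the kernel. By Thom's transversality theorem, after a small perturbation with fixed ends all its velocities avoid the kernel. Theorem 4.1 now applies. ◁

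When $m\ge2$ and $n\ge m+3$, the passage from $E$ to $E_c$ typically splits no component. Indeed, the excluded pairs $(A,B)$ form an algebraic set of codimension $\min\{m,\ n-m+1,\ (m-1)(n-m-1)\}\ge2$. Adding an affine map to $f$ and a constant matrix to $g$ varies $(f+gu,A,B)$ submersively. By Sard's theorem, for almost every such perturbation $E$ is a manifold and $E\setminus E_c$ has codimension at least two in it.

The exclusion of dimension three cannot be avoided.

**Theorem 4.3:** *There is a system (2.1) with $n=3$, $m=1$, $U=\mathbb R$ and linear Hurwitz drift $f$, together with an arc of equilibria that starts at the origin and has controllable linearizations, such that no locally Lipschitz static feedback makes all trajectories converge to the other end of the arc.*

**Proof:** For convenience the arc is parametrized by $[0,6]$.

*Step 1: a curve with a curl.* Let $f(x)=(x_2,\ x_3,\ -x_1-3x_2-3x_3)^\top$ and $\gamma(s)=(s,0,0)$ for $-1\le s\le2$. Continue $\gamma$ up to $s=7$ as an embedded curve inside a flow box of $f$ about $(2,0,0)$. Do this so that the part of the curve in the box projects, along the flow lines, to an immersed plane curve with exactly one double point. Let the double point be transversal and correspond to $s=4$ and $s=5$, with $\gamma(5)$ downstream of $\gamma(4)$.

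Take a strip through $\gamma([1,7])$ that is transversal to $f$. Give it coordinates $(\sigma,q)$ in which $\gamma(s)=(s,0)$, and let it be $\{(\sigma,q,0)\}$ for $\sigma\le2$. Together with the flow time $t$, this gives coordinates in which $f=\partial/\partial t$.

For $\sigma\le2$, Taylor's formula gives $x_1=\sigma+qt+t^3R(\sigma,q,t)$ with $R(\sigma,0,0)=-\sigma/6$. Extend $R$ smoothly so that $R(\sigma,0,0)<0$ throughout and $R=-1/6$ for $\sigma\ge3$. Define $s=x_1$ near $\gamma([-1,2))$, and $s=\sigma+qt+t^3R$ near the rest of the curve. Put $w=L_fs$ and $\xi=L_f^2s$.

Along $\gamma([1,7])$ we have $ds=d\sigma$, $dw=dq$ and $d\xi=6R\,dt$. So $(s,w,\xi)$ are coordinates near the whole curve. In them $\gamma(s)=(s,0,0)$, and $f$ reads

$$\dot s=w,\qquad\dot w=\xi,\qquad\dot\xi=v_0(s,w,\xi).$$

Here $v_0(-1,0,0)=1$. For $\sigma>3$ we have $\xi=-t$, $v_0=-1$ and $q=w+\xi^2/2$.

Let $g=\beta\,\partial/\partial\xi$, where $\beta$ is smooth, positive on $\gamma([-\frac12,\frac{13}2])$, and compactly supported in $\{-1<s<7,\ |w|<\varepsilon/2,\ |\xi|<\varepsilon\}$. The constant $\varepsilon>0$ will be small. With $\bar u=-v_0/\beta$ the curve is an arc of equilibria, and the chain form shows that its linearizations are controllable.

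Suppose that a locally Lipschitz feedback $k$ makes all trajectories converge to $\gamma(6)$. Then $v=v_0+\beta k$ cannot vanish on $\gamma([-1,6))$. Since $v(-1,0,0)=1$,

$$v(s,0,0)>0\quad\text{for }-1\le s<6. \tag{4.2}$$

Consider the compact set

$$K=\{3.5\le s\le5.5,\ \ |\xi|\le\varepsilon,\ \ w\le0,\ \ q\ge-\varepsilon\}.$$

In $K$ the coordinate $s$ is non-increasing. The field $g$ vanishes near the faces $q=-\varepsilon$ and $\xi=\pm\varepsilon$. Hence trajectories can leave $K$ only through $\xi=-\varepsilon$, $w=0$ or $s=3.5$. Every trajectory does leave, because $\gamma(6)\notin K$.

Call a path in $K\cap\{\xi=\varepsilon,\ |s-5|\le\frac14\}$ a *crossing path* if it runs from $q=-\varepsilon$ to $w=0$. We show that the flow carries a subpath of every crossing path onto another crossing path.

*Step 2: crossing paths are stretched backward.* Parametrize a crossing path by $r\in[0,1]$. Let $\mathcal J$ be the set of $r$ whose trajectory reaches $\xi=-\varepsilon$ with $w<0$ and $s>3.5$ throughout. This set is open, and the exit point is continuous on it. Also $0\in\mathcal J$, with exit at $s>4.5$, while $1\notin\mathcal J$.

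Let $r^*$ be the least parameter outside $\mathcal J$. Its trajectory first meets $\{w=0\}\cup\{s=3.5\}$ at a time $t^*$, no later than it meets $\xi=-\varepsilon$.

Suppose that $w(t^*)=0$. If $t^*=0$, then $\xi(t^*)=\varepsilon>0$. If $t^*>0$, then $\xi(t^*)=\dot w(t^*)\ge0$. Equality is impossible, since (4.2) would give $\ddot w(t^*)>0$ and hence $w>0$ just before $t^*$. So in both cases the trajectory crosses $w=0$ transversally before reaching $\xi=-\varepsilon$. The same then holds for nearby $r<r^*$, a contradiction.

Therefore $s(t^*)=3.5$. Since $s$ is non-increasing in $K$, trajectories with $r<r^*$ close to $r^*$ exit at $s<3.6$. The exit points thus contain a path in $\{\xi=-\varepsilon,\ |q|\le\varepsilon\}$ that runs from $s>4.5$ to $s<3.6$.

*Step 3: the curl returns them.* Let $\Pi$ be the transition map of $f$ from the strip near $\gamma(4)$ to the strip near $\gamma(5)$. The double point is transversal, so the $q$-component of $\Pi(\sigma,0)$ has a simple zero at $\sigma=4$. Fix a small $\delta\in(0,\frac14)$ such that this component has opposite signs at $4\pm\delta$, and the $\sigma$-component stays within $\frac18$ of $5$ for $|\sigma-4|\le\delta$. This choice is independent of $\varepsilon$ and $k$.

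For small $\varepsilon$, the trajectories of $f$ from $\{\xi=-\varepsilon,\ |q|\le\varepsilon,\ |s-4|\le\delta\}$ reach $\{\xi=\varepsilon,\ |s-5|\le\frac14\}$ without meeting the support of $g$. They are therefore closed-loop trajectories. Those starting from $s=4-\delta$ and from $s=4+\delta$ arrive with $|q|>\varepsilon$ and with opposite signs of $q$.

Hence the image of the exit path contains a subpath on which $q$ goes from $-\varepsilon$ to $\varepsilon^2/2$ and stays between these values. This subpath is a crossing path.

Iterating Steps 2 and 3 gives nested compact parameter intervals on the first crossing path. A point of their intersection has a trajectory that returns to $K$ at arbitrarily large times. It does not converge to $\gamma(6)$, which is a contradiction. ◁

Appending uncontrolled stable states to this example shows that (H4) cannot be dropped from Theorem 3.1 for any $n\ge3$.

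## 5. Stabilization of Reaction Networks

As in [9], consider the stirred tank model

$$\dot c=D(c_f-c)+Sv(c),\qquad c\in\operatorname{int}\mathbb R^n_+ . \tag{5.1}$$

Here $c_f\in\mathbb R^n_+$ is the feed composition, $S$ is the stoichiometric matrix, $v$ is the vector of reaction rates, and the dilution rate $D$ is the input. The coordinates $x_i=\ln c_i$ turn (5.1) into a system of the form (2.1). We assume positivity and dissipativity.

**(C1)** The map $v$ extends smoothly to $\mathbb R^n$, and $(Sv(c))_i\ge0$ whenever $c\in\mathbb R^n_+$ and $c_i=0$.

**(C2)** There is a compact convex set $K\subset\mathbb R^n_+$ containing $c_f$ which, for each constant $D>0$, is forward invariant and is entered by every solution in $\mathbb R^n_+$.

For smooth rates, both follow from the standing hypotheses of [9, Section 5]. With the vectors $p_l$ of that paper, one takes $K=\{c\in\mathbb R^n_+:p_l^\top(c-c_f)\ge-1\text{ for all }l\}$.

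In terms of the residence time $\tau=1/D$, the steady states solve

$$F_\tau(c):=c_f-c+\tau Sv(c)=0. \tag{5.2}$$

A *start-up arc* is a smooth curve $(c(s),\tau(s))$ of solutions of (5.2), defined near $[0,1]$, such that:

* $c(\cdot)$ is injective and $c'\ne0$;
* $(c(0),\tau(0))=(c_f,0)$;
* $\tau(s)>0$ and $c(s)\in\operatorname{int}\mathbb R^n_+$ for $s>0$.

The function $\tau(s)$ need not be monotone. For $s>0$ the linearization of (5.1) is

$$A(s)=S\,\partial v(c(s))-\tau(s)^{-1}\mathrm{Id},\qquad b(s)=c_f-c(s).$$

**Theorem 5.1:** *Consider system (5.1) under hypotheses (C1), (C2), and a start-up arc satisfying one of the following conditions.*

**(a)** *The pair $(A(s),b(s))$ is stabilizable for all $s\in(0,1]$, and $c(s_2)$ does not lie on the segment from $c_f$ to $c(s_1)$ for any $0<s_1<s_2\le1$.*

**(b)** *$\operatorname{rank}S\neq3$, and the vectors $A(s)^jb(s)$, $j\ge0$, span $\operatorname{im}S$ for all $s\in(0,1]$.*

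*Then there are $0<D_{\min}<D_{\max}<\infty$ and a smooth feedback $D=k(c)\in[D_{\min},D_{\max}]$ that makes $c(1)$ locally exponentially stable and globally asymptotically stable in $\operatorname{int}\mathbb R^n_+$.*

The segment condition in (a) holds, for instance, whenever the conversion of one reactant increases strictly along the arc.

**Proof:** All steady states lie in $K$. For small $\tau$ the field $F_\tau$ contracts Euclidean distances on $K$ and has Hurwitz Jacobian there. By (C1) the open orthant is forward invariant. So for all small $s_0>0$, the constant input $D=1/\tau(s_0)$ is a global stabilizer of $c(s_0)$.

We work with the part $[s_0,1]$ of the arc. For $U$ we take a compact interval of positive numbers that contains the corresponding values $1/\tau(s)$ in its interior.

In case (b), hypothesis (H5) holds with $M=(c_f+\operatorname{im}S)\cap\operatorname{int}\mathbb R^n_+$. On $\mathbb R^n/\operatorname{im}S$ the matrix $A(s)$ acts as $-\tau(s)^{-1}\mathrm{Id}$, so (H1) holds too. Theorem 4.1 applies.

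In case (a) we verify (H4) for small $s_0$. Regard $\dot c=F_\tau(c)$ as a control system on $\mathbb R^n$ with input $\tau\in\mathbb R$. The whole start-up arc is an arc of equilibria of this system, and it satisfies (H1). The input $\tau=0$ is a global stabilizer of $c_f$, and its trajectories are straight segments. By (a) it has no forward return.

Lemma 3.3 therefore gives a Lyapunov function $V$ for $F_0$ that increases strictly along the arc and equals $|c-c_f|^2$ near $c_f$. Choose $\bar s>0$ so small that $c'(s)^\top c'(\tilde s)>0$ for all $s,\tilde s\in[0,\bar s]$, and put $\bar V=V(c(\bar s))$. If $s_0<\bar s$ is small enough, $V$ decreases strictly along $F_{\tau(s_0)}$ on $K\cap\{V\ge\bar V\}$. Then $\max(V,\bar V)$ is non-increasing along trajectories in $K$.

A forward return from $c(s_1)$ to $c(s_2)$ must therefore have $s_0\le s_1<s_2\le\bar s$. But $|c(s)-c(s_0)|$ increases strictly on $[s_0,\bar s]$, while the distance to $c(s_0)$ cannot increase along trajectories. So (H4) holds, and Theorem 3.1 applies. ◁

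A connection to the feed is also necessary. The next statement is a reactor version of the obstruction in [17]. Let $\mathcal C$ be the connected component of $(c_f,0)$ in the set of solutions of (5.2) in $K\times[0,\infty)$.

**Proposition 5.2:** *Assume (C1), (C2), and that $c\in\operatorname{int}\mathbb R^n_+$ for all $(c,\tau)\in\mathcal C$ with $\tau>0$. Suppose that a continuous feedback $k$ with values in a compact subinterval of $(0,\infty)$ leaves $c^*$ as the only equilibrium of (5.1). Then $(c^*,1/k(c^*))\in\mathcal C$.*

**Proof:** Let $\pi$ be the nearest-point projection onto $K$. By invariance, $F_\tau(c)$ lies in the tangent cone of $K$ at $c$. Hence the fixed points of $c\mapsto\pi(c+F_\tau(c))$ are exactly the zeros of $F_\tau$ in $K$.

Browder's theorem [4] states that a continuous map $K\times[0,\bar\tau]\to K$ has a connected set of fixed points $(c,\tau)$ meeting both $\tau=0$ and $\tau=\bar\tau$. So $\mathcal C$ reaches arbitrarily large $\tau$. The function $\tau k(c)$, extended by $0$ at $\tau=0$, is continuous and unbounded on $\mathcal C$. It therefore takes the value $1$, and the point where it does so is a closed-loop equilibrium. ◁

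Suppose that every point of $\mathcal C$ with $\tau>0$ ends a start-up arc satisfying (a) or (b). Then the steady states that are globally stabilizable with $D$ in a compact subinterval of $(0,\infty)$ are exactly those on $\mathcal C$. Isolated branches (isolas) cannot be stabilized, but their presence does not prevent stabilization on $\mathcal C$.

For a large class of networks, condition (a) holds automatically.

**Corollary 5.3:** *Assume (C1), (C2), and suppose that all reactions but one are of first order:*

$$Sv(c)=Lc+e\,\varphi(c).$$

*Here $\varphi$ is scalar, $L$ has no eigenvalue with positive real part, $Lc_f=0$ and $e\varphi(c_f)\ne0$. Let $D^*>0$, and suppose that for every $D\ge D^*$ all steady states in $\mathbb R^n_+$ are positive and have nonsingular Jacobian. Then the steady state at $D^*$ is unique, and the conclusion of Theorem 5.1 holds for it.*

**Proof:** By compactness and the implicit function theorem, the number of steady states is constant for $\tau\in(0,1/D^*]$. It equals one for small $\tau$. So the steady states form a smooth curve parametrized by $\tau$, which extends through $(c_f,0)$. Since $Sv(c_f)\ne0$, equation (5.2) shows that $Sv\ne0$ along the curve. Hence $c$ determines $\tau$ and $c'\neq0$, so the curve is a start-up arc.

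With $z=c-c_f\neq0$ we have

$$(D\,\mathrm{Id}-L)z=e\varphi,\qquad A=L-D\,\mathrm{Id}+e\nabla\varphi,\qquad Az=e\,(\nabla\varphi\,z-\varphi). \tag{5.3}$$

Since $A$ is nonsingular, $Az$ is a nonzero multiple of $e$. A left eigenvector of $A$ that annihilates $b=-z$ therefore annihilates $e$. It is then a left eigenvector of $L-D\,\mathrm{Id}$, so its eigenvalue has negative real part. By the Hautus test, $(A,b)$ is stabilizable.

Suppose that two points of the arc have parallel nonzero vectors $z$. Subtracting their equations in (5.3), after rescaling, shows that $z$ is parallel to $e$. Then $Le$ is a multiple of $e$, and the whole arc lies on the line $c_f+\mathbb Re$. An injective arc on a line moves monotonically away from its starting point. So the segment condition holds in all cases. ◁

**Example 5.4:** Consider a pathway of any length $n\geq2$ whose end product inhibits the first step:

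$$\begin{aligned}\dot c_1&=D(c_{1,f}-c_1)-\varphi(c_1,c_n),\\ \dot c_2&=\varphi(c_1,c_n)-(\kappa_2+D)c_2,\\ \dot c_i&=\kappa_{i-1}c_{i-1}-(\kappa_i+D)c_i,\qquad i=3,\dots,n.\end{aligned}$$

The constants $c_{1,f}$ and $\kappa_i$ are positive. The smooth rate $\varphi$ vanishes for $c_1=0$, is positive for $c_1>0$, is non-decreasing in $c_1$, and is non-increasing in $c_n$. Negative feedback loops of this kind are a classical source of oscillations [16].

Hypothesis (C1) is clear, and (C2) holds with $K=\{c\in\mathbb R^n_+:\sum_ic_i\le c_{1,f}+1\}$. All steady states are positive and satisfy $z_1<0<z_n$, so $\nabla\varphi\,z\le0$. By (5.3),

$$\det A=\det(L-D\,\mathrm{Id})\,\big(1-\nabla\varphi\,z/\varphi\big)\ne0 .$$

Corollary 5.3 shows that the steady state at every $D^*>0$ is globally stabilizable by a smooth, bounded, positive dilution feedback, however long the chain and however steep the inhibition. ◁

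## 6. Concluding Remarks

For single-input systems of dimension other than three, global stabilizability belongs to a whole branch of unsaturated, linearly controllable equilibria. One global design at one convenient point settles existence for the entire branch. In a stirred tank whose steady states issue from the feed, fast flushing is such a design.

The results are existence theorems. The feedback may have high gain near the arc, and Theorem 5.1 gives no explicit value of $D_{\max}$. The following questions remain open:

i) whether global stabilizability can be continued across a point where the linearization is not stabilizable;

ii) which forward returns can be removed in dimension three;

iii) how to start the continuation when the feed is itself a steady state (washout). Theorems 3.1 and 4.1 then need a globally stabilizable positive steady state obtained by other means.

## Appendix

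**Proof of Lemma 3.3:** We treat the case in which (H4) holds. Without (H4), use Step 3 alone with $\mathcal F=\{F\}$.

*Step 1: for $0<s\le1$, $F(\gamma(s))$ is not a non-negative multiple of $\gamma'(s)$.* For $m\ge2$ this follows from (H2) and (2.2). For $m=1$, (2.2) and (2.5) show that $\gamma'^\top PF(\gamma(s))$ does not vanish on $(0,1]$. Near $s=0$ it equals

$$s\,\gamma'(0)^\top P(0)\,\partial F(\gamma(0))\,\gamma'(0)+O(s^2),$$

which is negative. So it is negative on all of $(0,1]$.

*Step 2: an asymptotically stable inclusion.* Define

$$\mathcal F(x)=\{F(x)\}\ \text{ for }x\notin\Gamma,\qquad \mathcal F(\gamma(s))=\operatorname{co}\{F(\gamma(s)),\,-s\gamma'(s)\}\ \text{ for }s\in[0,1].$$

This map is upper semicontinuous with compact convex values. Near $\gamma(0)$ all its velocities give $\dot Q\le-cQ$. So $\gamma(0)$ is stable and attracts a neighborhood $\mathcal N$.

A solution follows $F$ until it meets $\Gamma$, and afterwards stays in the forward $F$-orbit of $\Gamma$. It is therefore bounded and Lipschitz on $[0,\infty)$. We show that it enters $\mathcal N$.

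Let $Z=\{t:x(t)\in\Gamma\}$. If $Z$ is bounded, the solution eventually follows $F$ and converges. Otherwise write $x(t)=\gamma(\sigma(t))$ on $Z$, and extend $\sigma$ affinely across the gaps of $Z$. The function $\sigma$ is Lipschitz, and by (H4) it does not increase across a gap. At almost every $t\in Z$ we have $\dot\sigma\,\gamma'(\sigma)=\dot x\in\mathcal F(\gamma(\sigma))$.

If $\inf\sigma=0$, the solution enters $\mathcal N$. If $\inf\sigma>0$, then Step 1 and compactness give $\dot\sigma\le-c<0$ almost everywhere on $Z$. So $Z$ has finite measure, and $\dot x-F(x)$ is integrable. The $F$-trajectories from $\Gamma$ enter any given neighborhood of $\gamma(0)$ within a uniform time. Gronwall's inequality, applied from a sufficiently late time in $Z$, now shows that the solution enters $\mathcal N$.

*Step 3: prescribing the function near $\gamma(0)$.* Let $V_0$ be given by Theorem 2.3. Take $q_0>0$ so small that $Q$ decreases strictly along $\mathcal F$ on the local set $\{0<Q\le q_0\}$. Take $q_1>0$ with $\{V_0\le q_1\}\subset\{Q<q_0\}$. Choose smooth functions $\alpha_0,\alpha_1$ as follows:

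* $\alpha_0$ is the identity near $0$, has positive derivative on $[0,q_0)$, and is constant afterwards;
* $\alpha_1$ vanishes on $[0,q_1]$, has positive derivative afterwards, and is unbounded.

Put $V=\alpha_0(Q)+\alpha_1(V_0)$, with the first term extended by its constant value. This function equals $Q$ near $\gamma(0)$. At every other point it decreases strictly along every velocity in $\mathcal F$. In particular $L_FV<0$ there, and $(V\circ\gamma)'>0$ on $(0,1]$. ◁

**Proof of Lemma 3.4:** Let $V_1$ be given by Lemma 3.3 with $Q=s^2+N$, and put $\phi=V_1\circ\gamma$. Choose $a>0$ so small that $\gamma([-2a,1+2a])\subset O$, that $V_1=Q$ near $\gamma([-2a,2a])$, and that $\phi'>0$ on $(0,1+2a]$. Define

$$p_0(s)=\nabla V_1(\gamma(s)),\qquad p_1(s)=\phi'(s)\,\gamma'(s)^\top P(s).$$

Then $p_0\gamma'=p_1\gamma'=\phi'$ and $p_1(s)y=0$. Near the arc,

$$V_1=\phi(s)+N+p_0(s)y+R(x),\qquad R=O(|y|^2),\quad\nabla R=O(|y|).$$

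For $|s|\le2a$ and small $y$ we have $p_0=p_1$ and $R=0$. On $[a,1+2a]$ the row vectors $\beta_i=p_iB$ do not vanish. For $\beta_0$ this follows from $L_FV_1<0$ and (2.2), and for $\beta_1$ from (2.5).

We claim that there is a smooth homotopy $p_t$, $0\le t\le1$, from $p_0$ to $p_1$, independent of $t$ near $s=a$, such that

$$p_t\gamma'=\phi',\qquad p_tB\ne0\qquad\text{on }[a,1+2a]. \tag{A.1}$$

For $m=1$ the scalars $\beta_0,\beta_1$ have the same sign, and $p_t=(1-t)p_0+tp_1$ works.

For $m\ge2$ the paths $\beta_0,\beta_1$ in $\mathbb R^m\setminus\{0\}$ agree on $[a,2a]$. Sliding the parameter into that interval and back out gives a smooth homotopy $\beta_t$ between them, with values in $\mathbb R^m\setminus\{0\}$ and fixed near $s=a$. By (H2) there is a smooth matrix $\Lambda(s)$ with $\Lambda B=\mathrm{Id}$ and $\Lambda\gamma'=0$. Then

$$p_t=(1-t)p_0+tp_1+\big(\beta_t-(1-t)\beta_0-t\beta_1\big)\Lambda$$

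satisfies (A.1). In both cases put $p_t=p_0$ for $s\le a$.

Let $\zeta(s)$ be a smooth cutoff with values in $[0,1]$ that equals $1$ for $s\le1+a$ and vanishes near $1+2a$. Given $\delta>0$, choose a smooth function $\omega$ with values in $[0,1]$ that equals $1$ near $0$, vanishes on $[\delta/2,\infty)$, and satisfies $|N\omega'(N)|\le\delta$. This is possible because $1/N$ is not integrable at $0$. With $t(x)=\zeta(s)\omega(N)$, set

$$V=\phi(s)+N+p_{t(x)}(s)\,y+(1-t(x))R(x)$$

on $\{-2a\le s\le1+2a,\ N\le\delta\}$, and set $V=V_1$ elsewhere.

For small $\delta$ this function is smooth. It differs from $V_1$ only on a compact subset of $O$ contained in $\{a\le s\le1+2a,\ N\le\delta\}$. On that set $|y|+|y||\nabla t|=O(\sqrt\delta)$. Using $p_t\gamma'=\phi'$, we obtain

$$\nabla V=p_{t(x)}(s)+O(\sqrt\delta).$$

By (A.1) and (O), $V$ is a CLF for $\gamma(0)$ when $\delta$ is small. Finally, choose $\varepsilon>0$ so that $\omega=1$ on $[0,\varepsilon]$. Then $t=1$ on $T$, and (3.1) holds. ◁
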